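# Limits of higher-order homophily without bottlenecks: How heterophily buys a quarter of a layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class signal that survives $\ell$ graph convolutions is governed by the graph's $2\ell$-order homophily. Rubin, Loomba and Jones showed that the block models maximising it split into single-class and two-class-bipartite clusters. With three or more classes these graphs are disconnected, which is the most severe structural bottleneck possible. We determine how much homophily remains when bottlenecks are forbidden. Over all graphs with $k$ equal classes and second normalised eigenvalue at most $\lambda$, the optimum at each fixed depth has order
$$\frac1k+\lambda^{2\ell}+\min\Big\{\lambda^{2\ell-1/2},\ \frac{\lambda^{\ell-1/2}}{\sqrt k}\Big\},$$
and we find the leading constant in each of the four regimes. The planted partition attains only the first two terms. The third comes from heterophilic graphs and is worth a quarter of a layer, or a factor of up to order $k^{1/(4\ell)}$. For small spectral gaps we find the exact first-order loss. Among the previously tied optimal structures, only perfect matchings of the classes achieve it with regular graphs.

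## Main

Message passing neural networks (MPNNs) make two demands on their graph. Information should move freely through it, so rewiring methods remove bottlenecks and enlarge the spectral gap [2, 3]. The messages arriving at a node should also agree about class.

Rubin, Loomba and Jones [1] quantified the second demand. They showed that the mean signal sensitivity of an $\ell$-layer graph convolution is controlled by the $2\ell$-order homophily. They also found the stochastic block models (SBMs) that maximise it: each class connects only to itself or only to one partner class. Their BRIDGE algorithm rewires graphs towards these structures.

For $k\ge3$ classes, every such structure has spectral gap zero, so the two demands conflict. Rubio-Madrigal et al. [4] observed a related tension in SBMs, where a larger gap weakens the communities. Neither work says what is possible when both demands are imposed. We ask:

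> *How much higher-order homophily can a graph have if it has no structural bottleneck?*

The natural guess is the planted partition. However, a spectral gap directly restricts only positive eigenvalues, whereas even-order homophily also rewards negative ones, the spectral signature of heterophily. Our results measure how far this can be exploited.

1. **A trade-off law at every depth.** We determine the optimum up to a depth-dependent constant for all $k$ and all gaps. It has four regimes, and we find the leading constant in each.
2. **Extremal graphs.** We construct heterophilic block models that attain the two intermediate regimes.
3. **Tie-breaking.** We compute the exact first-order price of a small gap and identify which structures of [1] pay no more than this.
4. **Exact optima.** For one layer, we give exact solutions in several finite cases.

The closest results come from spectral graph theory. If every node of a simple $d$-regular graph is its own class, the second-order homophily is $1/d$. Our question then becomes the Alon–Boppana problem for dense graphs, studied by Balla [5], Ihringer [6], and Räty, Sudakov and Tomon [7]; see also [8]. Their bounds correspond to our last three regimes at $\ell=1$, including the constants in the two intermediate ones. We extend these bounds to all depths, irregular graphs and classes of any size, and match them with constructions.

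Buhai et al. [9] bounded the number of very negative eigenvalues by the number of large positive ones, and Ding et al. [10] sharpened that bound. Our Lemma 2 is a weighted variant of the tensor-square argument behind this line of work.

| Work | Gap constraint | Depth | Setting |
|---|---|---|---|
| This paper | ✓ | all | arbitrary graphs |
| Rubin et al. [1] | ✗ | all | $k$-block SBMs |
| Dense Alon–Boppana bounds [5–8] | ✓ | 1 | regular graphs, singleton classes |
| Threshold-rank bounds [9, 10] | ✓ | not applicable | eigenvalue counts |

**Table 1: Extremal results related to the homophily–bottleneck trade-off.**

### Problem setup

Let $G$ be an undirected graph on $n$ nodes, none isolated, with $k\ge2$ classes $V_1,\dots,V_k$ of equal size. Let $S=D^{-1/2}AD^{-1/2}$ be its normalised adjacency matrix, with eigenvalues $1=x_1\ge\dots\ge x_n\ge-1$.

**Higher-order homophily.** Following [1], the $r$-order homophily is
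$$h^{(r)}:=\frac1n\sum_{a=1}^k\mathbf 1_{V_a}^TS^r\mathbf 1_{V_a}.$$
On a regular graph, this is the probability that an $r$-step random walk ends in the class where it began.

By [1], the mean signal sensitivity of a linear $\ell$-layer graph convolution is a weight-dependent multiple of $h^{(2\ell)}$. Suppose the features have class variance $\sigma^2$, global-shift variance $\phi^2>0$ and node-noise variance $\psi^2$. On a simple $d$-regular graph, the formula of [1] then puts the mean signal-to-noise ratio (SNR) between $\sigma^2h^{(2\ell)}/(\phi^2+\psi^2/d)$ and $\sigma^2h^{(2\ell)}/\phi^2$.

**Bottlenecks.** We exclude bottlenecks by requiring $x_2\le\lambda$, where $0<\lambda<1$, and study
$$H_\ell(k,\lambda):=\sup\{h^{(2\ell)}:\ x_2\le\lambda\}.$$
The supremum is over simple graphs of all sizes. Our upper bounds also allow edge weights and self-loops. Implied constants depend only on $\ell$.

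**The planted partition.** A planted partition with all nontrivial block eigenvalues equal to $\lambda$ attains
$$H_{\rm pp}:=\frac1k+\Big(1-\frac1k\Big)\lambda^{2\ell}$$
in the large-degree limit. By Eq. (3) below, no graph with $x_2\le\lambda$ and $x_n\ge-\lambda$ does better.

## Results

### On strong expanders, heterophily is worth a quarter of a layer

Define
$$\kappa:=4^{1-\ell}\lambda^{2\ell-1},\qquad \Gamma:=\min\big\{\kappa\sqrt\lambda,\ \sqrt{\kappa/k}\big\}.$$

**Theorem 1 (Homophily–bottleneck law).** *For every $\ell\ge1$ there is a constant $C_\ell$ such that, for all $k\ge2$ and $0<\lambda<1$,*
$$\big|H_\ell(k,\lambda)-\Gamma\big|\le C_\ell\Big(H_{\rm pp}+\sqrt{\Gamma H_{\rm pp}}\Big).\tag{1}$$
*In particular, $H_\ell(k,\lambda)=\Theta(H_{\rm pp}+\Gamma)$.*

**Corollary 1 (Four regimes).** *Fix $\ell$ and let $k\to\infty$, with $\lambda$ depending on $k$. Then*
$$H_\ell(k,\lambda)\sim\begin{cases}
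2/k, & k\ll\lambda^{-(2\ell-1/2)},\\[2pt]
4^{1-\ell}\lambda^{2\ell-1/2}, & \lambda^{-(2\ell-1/2)}\ll k\le4^{\ell-1}\lambda^{-2\ell},\\[2pt]
2^{1-\ell}\lambda^{\ell-1/2}k^{-1/2}, & 4^{\ell-1}\lambda^{-2\ell}\le k\ll\lambda^{-(2\ell+1)},\\[2pt]
\lambda^{2\ell}, & k\gg\lambda^{-(2\ell+1)}.
\end{cases}$$
*Moreover, $\sup_\lambda H_\ell(k,\lambda)/H_{\rm pp}=\Theta(k^{1/(4\ell)})$.*

In a planted partition, each layer multiplies the excess homophily by $\lambda^2$. In the second regime the optimum instead has order $\lambda^{2(\ell-1/4)}$, as though a quarter of a layer were free. Theorem 1 shows that this saving is available at every depth and that it does not accumulate with depth.

**Where the gain comes from.** An independent set holding a small fraction $\mu$ of the total degree forces an eigenvalue of about $-\mu$ or below. We give each class a funnel of $\ell$ links that ends in such a set. Ordinary links can have strength only of order $\lambda$. The last link can have strength of order $\sqrt{\lambda\mu}$, because the negative eigenvalue offsets it. This gives homophily of order $\lambda^{2\ell-1}\mu$.

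Two constraints limit $\mu$. The negative eigenvalues of different funnels multiply, which requires $\mu^2\le\lambda$. A class also cannot send more than all of its edges into its funnel, which requires $k\kappa\mu^2\le1$. These give the two intermediate regimes.

### A small spectral gap breaks the tie between optimal structures

For weak expansion, a simpler bound is nearly exact at all depths.

**Theorem 2 (Price of a small gap).**

*(a) For all $k,\ell,\lambda$,*
$$H_\ell(k,\lambda)\le\lambda^{2\ell}+\frac{1+\lambda}{\lambda k}\big(1-\lambda^{2\ell}\big).\tag{2}$$
*For even $k$, we also have $H_\ell(k,\lambda)\ge\lambda^{2\ell}+\frac2k(1-\lambda^{2\ell})$.*

*(b) For every $k\ge2$, as $\gamma\to0$,*
$$1-H_\ell(k,1-\gamma)=2\ell\Big(1-\frac2k\Big)\gamma+O(\gamma^2).$$

*(c) Consider regular graphs with $x_2\le1-\gamma$, where $\gamma\to0$. Suppose their class connectivity matrices $\big(\frac kn\mathbf 1_{V_a}^TS\mathbf 1_{V_b}\big)_{a,b}$ converge to a symmetric permutation matrix with $m$ fixed points. Then*
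$$1-h^{(2\ell)}\ge2\ell\Big(1-\frac2k+\frac m{k^2}-o(1)\Big)\gamma.$$

Without a gap constraint, all symmetric permutations are equally good, and BRIDGE treats the choice as a hyperparameter. With the constraint, every single-class cluster carries a penalty. For even $k$, only perfect matchings remain optimal to first order. For odd $k$, no permutation does. The optimum is instead achieved by splitting each class and pairing it with every other class.

### Triangle-free strongly regular graphs give exact optima

The polynomial certificates of Nozaki [11] for regular graphs also apply to labelled graphs of arbitrary size.

**Proposition 1 (Exact one-layer optima).** *Suppose a triangle-free $d$-regular graph on $k$ vertices has only two nontrivial normalised eigenvalues, $\lambda\in(0,1)$ and $-\mu$, with $\mu\ge2\lambda$. Then $H_1(k,\lambda)=1/d$.*

| Class connectivity | $k$ | $\lambda$ | $H_1$ | $H_{\rm pp}$ |
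|---|---|---|---|---|
| Pentagon | 5 | $(\sqrt5-1)/4$ | $1/2$ | 0.276 |
| Petersen graph | 10 | $1/3$ | $1/3$ | 0.200 |
| Clebsch graph | 16 | $1/5$ | $1/5$ | 0.100 |
| Higman–Sims graph | 100 | $1/11$ | $1/22$ | 0.018 |

**Table 2: Exact optima and planted partitions with the same gap.** The spectra are listed in [12].

## Discussion

Rubin et al. [1] argued that bottlenecks harm node classification through their interaction with the labels. Our results quantify the converse: removing every bottleneck caps the class signal, however the labels are arranged. Without that constraint, perfect homophily and perfect pairwise heterophily are equally good. With it, heterophilic structures do better, and their advantage can grow polynomially with the number of classes.

**Limitations and future work.** At the two outer boundaries between the regimes of Corollary 1, we determine $H_\ell$ only up to a constant factor. The gain $k^{1/(4\ell)}$ grows slowly, so Theorem 2 and Proposition 1 are more relevant when classes are few. Our extremal models have exponentially many blocks in $k$. They therefore do not settle the tightness conjecture of [8], which concerns singleton classes. Finally, we optimise homophily and the associated linear SNR, and make no claim about the accuracy of trained networks.

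## Methods

### Spectral weights

Let $e_a=\sqrt{k/n}\,\mathbf 1_{V_a}$. These vectors are nonnegative and orthonormal. For orthonormal eigenvectors $v_i$ of $S$, put $w_i=\frac1k\sum_a\langle e_a,v_i\rangle^2$. Then
$$0\le w_i\le\frac1k,\qquad\sum_iw_i=1,\qquad h^{(r)}=\sum_iw_ix_i^r\ge0.\tag{3}$$
If $x_2\le\lambda$, the case $r=2\ell-1$ gives
$$\sum_{x_i<0}w_i|x_i|^{2\ell-1}\le\frac1k+\lambda^{2\ell-1}.\tag{4}$$

### Block models

A *block model* is a finite set of blocks, each assigned a class, together with symmetric weights $W(z,z')\ge0$. The row sums $D(z)$ must be positive, and each class must hold a fraction $1/k$ of their total.

Its walk has transition matrix $W(z,z')/D(z)$ and stationary law $\nu\propto D$. Its eigenvalues are those of the walk. Its homophily $h^{(r)}$ is the probability that the stationary walk has the same class at times $0$ and $r$.

### The funnel model

Put
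$$\mu:=\min\{\sqrt\lambda,(k\kappa)^{-1/2}\},\qquad\delta:=\sqrt{H_{\rm pp}/\Gamma},$$
so that $\Gamma=\kappa\mu$. Assume $\delta\le\delta_0$, a sufficiently small constant depending on $\ell$. Since $H_{\rm pp}\ge\max\{\kappa\lambda,1/k\}$,
$$\mu^2\le\lambda\le\delta^2\mu,\qquad\mu\le\delta^2,\qquad\frac1k\le\delta^2\kappa\mu\le\delta^2\lambda.\tag{5}$$

**Link strengths.** Set $\alpha_0=\lambda$, $\alpha_\ell=\mu$, and $\alpha_j=\lambda/2$ for $0<j<\ell$. For $1\le j\le\ell$, let $\tau_j=\sqrt{\alpha_{j-1}\alpha_j}$. Then
$$\prod_{j=1}^\ell\tau_j^2=\kappa\mu,\qquad\tau_j\le\sqrt{\lambda\mu}\le\delta\mu.\tag{6}$$

**One funnel.** Define a probability measure on $\Omega=\{1,\dots,\ell,*\}$ by $\pi_\ell=\mu$ and $\pi_{j-1}=\tau_j^2\pi_j$ for $2\le j\le\ell$. The remaining mass goes to $*$.

Define symmetric weights $J$ on $\Omega$ by $J(j,j+1)=(1-\delta)\pi_j$ for $j<\ell$, with no other weights inside $\{1,\dots,\ell\}$. Choose $J(j,*)$ and $J(*,*)$ so that the row sums are $\pi$. These weights are nonnegative because $\tau_j^2\le\delta$ and $\mu$ is small. Let $Q$ be the resulting walk, so $Q(j,j+1)=1-\delta$.

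Norms and inner products on $\Omega$ refer to $L^2(\pi)$. Put
$$q:=(1-\delta)\tau_1\sqrt{(k-1)\pi_1},\qquad f:=1-q+\frac q{\pi_1}\mathbf 1_{\{1\}},\qquad\chi:=f-1.$$
Eqs. (5) and (6), with $k\kappa\mu^2\le1$, give
$$q^2=(1-\delta)^2(k-1)\kappa\mu^2\in[\mu,1],\qquad\tau_1\le\delta q,\qquad\|\chi\|^2\le(k-1)\tau_1^2.\tag{7}$$
In particular, $f$ is a probability density with respect to $\pi$.

**All funnels together.** A block is a pair $(a,\xi)$. Here $a$ is its class, and $\xi\in\Omega^{[k]\setminus\{a\}}$ records its position in the funnel of every other class. Let $\Pi(a,\xi)=\frac1k\prod_{c\ne a}\pi_{\xi_c}$. For $a\ne b$, set
$$W_0\big((a,\xi),(b,\zeta)\big):=\frac{\pi_{\xi_b}f(\xi_b)\;\pi_{\zeta_a}f(\zeta_a)}{k(k-1)}\prod_{c\ne a,b}J(\xi_c,\zeta_c),$$
and set $W_0=0$ within classes. The total weight is $1$. The row sums are $\Pi\rho$, where $\rho(a,\xi)=\frac1{k-1}\sum_{b\ne a}f(\xi_b)$.

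To raise the row sums that are too small, let $\Delta=(1-\rho)_+$ and
$$W_1(z,z'):=\Pi(z)\Pi(z')\big(\Delta(z)+\Delta(z')\big).$$
The *funnel model* is $W=W_0+W_1$. It is invariant under permutations of the classes, and
$$D\ge\Pi,\qquad\sum_{z,z'}W_1(z,z')=\mathbb E_\Pi|\rho-1|\le\frac{\|\chi\|}{\sqrt{k-1}}\le\tau_1.\tag{8}$$
Its edge homophily is at most $\tau_1/k$, far below the chance level $1/k$.

## Appendix A: Extended theorems

### Restrictions on the negative spectrum

For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 1 (Reflection inequality).** *For every polynomial $R$ with nonnegative coefficients, every real polynomial $p$ and every $t\in\mathbb R$,*
$$\sum_iw_i\big(R(-x_i)-t\big)p(x_i)^2\le\frac{\|p\|_1^2}k\sum_i\big(R(x_i)-t\big)_+.$$

**Lemma 2 (Very negative eigenvalues).** *Suppose $x_2\le\lambda$. For $\beta>1$, let $I=\{i:x_i<-\beta\sqrt\lambda\}$. Then*
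$$\sum_{i\in I}x_i^2\le\Big(\frac\beta{\beta-1}\Big)^2,\qquad\sum_{i\in I}|x_i|\big(|x_i|-\beta\sqrt\lambda\big)\le\frac{\beta^2}{4(\beta-1)}.$$

**Interpretation.** Lemma 1 transfers a restriction on the top of the spectrum to the bottom, with an error proportional to $1/k$. Lemma 2 shows that eigenvalues well below $-\sqrt\lambda$ contribute only $O(1/k)$ to homophily.

### Block model analysis

**Lemma 3 (Realisation by graphs).** *If a block model has second eigenvalue at most $\lambda'$, where $\lambda'\ge\lambda$, then $H_\ell(k,\lambda)\ge(\lambda/\lambda')^{2\ell}h^{(2\ell)}$.*

**Lemma 4 (One funnel).** *On mean-zero functions, $Q$ has norm at most $(1+O(\delta))\mu$. For every mean-zero $g$ and every $u_0\in\mathbb R$,*
$$\frac{2u_0\langle\chi,g\rangle}{\sqrt{k-1}}+\langle g,Qg\rangle\le(1+O(\delta))\,\lambda\,\big(u_0^2+\|g\|^2\big).$$

**Lemma 5 (All funnels together).** *The funnel model has second eigenvalue at most $(1+O(\delta))\lambda$ and satisfies $h^{(2\ell)}\ge(1-O(\delta))\Gamma$.*

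**Interpretation.** A single class attached to its funnel creates no eigenvalue much above $\lambda$. Combining all the funnels adds eigenvalues of size at most about $\lambda$, because $\mu^2\le\lambda$.

## Appendix B: Proofs

### Proof of Lemma 1

Put $g_a=p(S)e_a$, and let $|g_a|$ be its entrywise absolute value. Powers of $S$ have nonnegative entries, so
$$\langle g_a,(R(-S)-t)g_a\rangle\le\langle|g_a|,(R(S)-t)|g_a|\rangle\le\sum_i(R(x_i)-t)_+\langle|g_a|,v_i\rangle^2.$$
Let $\bar p$ be obtained from $p$ by taking absolute values of the coefficients. Then $|g_a|\le\bar p(S)e_a$ entrywise. By Bessel's inequality,
$$\sum_a\langle|g_a|,v_i\rangle^2\le\sum_a\langle e_a,\bar p(S)|v_i|\rangle^2\le\|\bar p(S)\|^2\le\|p\|_1^2.$$
Average the first display over $a$. ∎

### Proof of Lemma 2

Assume $I\ne\emptyset$, and put $s=\sum_Ix_i^2$ and $m=\sum_I|x_i|$. Let $(Z,Z')$ be one step of the stationary random walk on $G$. Let $\varphi_i$ be the eigenfunctions of this walk, orthonormal for its stationary law.

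Define $Y(z)=(\sqrt{|x_i|}\,\varphi_i(z))_{i\in I}$. If $Z''$ is an independent copy of $Z$, then
$$\mathbb E\|Y(Z)\|^2=m,\qquad\mathbb E\langle Y(Z),Y(Z')\rangle=-s,\qquad\mathbb E\langle Y(Z),Y(Z'')\rangle^2=s.$$

For $\varepsilon>0$, set $\omega=(\|Y\|^2+\varepsilon m)^{1/2}$ and $F=(Y\otimes Y)/\omega$. Then $\mathbb E\|F\|^2\le m$, and the third identity gives $\|\mathbb EF\|^2\le s/(\varepsilon m)$. Applying $x_2\le\lambda$ to each coordinate of $F$,
$$\mathbb E\frac{\langle Y(Z),Y(Z')\rangle^2}{\omega(Z)\omega(Z')}=\mathbb E\langle F(Z),F(Z')\rangle\le\lambda m+\frac s{\varepsilon m}.$$
Also $\mathbb E[\omega(Z)\omega(Z')]\le(1+\varepsilon)m$. Cauchy–Schwarz therefore gives
$$s^2\le(1+\varepsilon)\lambda m^2+(1+1/\varepsilon)s.$$
Optimising over $\varepsilon$ yields $s\le\sqrt\lambda\,m+\sqrt s$.

Since $\sqrt\lambda\,m\le s/\beta$, the first claim follows. For the second,
$$s-\beta\sqrt\lambda\,m\le\beta\sqrt s-(\beta-1)s\le\frac{\beta^2}{4(\beta-1)}.\qquad∎$$

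### Proof of Lemma 3

Fix $0<\theta<\lambda/\lambda'$. Let $P$ follow the model's walk with probability $\theta$, and otherwise sample a fresh block from $\nu$. Its second eigenvalue is strictly below $\lambda$, and its homophily is at least $\theta^{2\ell}h^{(2\ell)}$.

Take $n/k$ nodes per class, with $(\nu(z)+o(1))n$ nodes in block $z$. Join distinct nodes of blocks $z,z'$ independently with probability $cP(z,z')/\nu(z')$, where $c>0$ is small and fixed.

With probability tending to one, all degrees are $(c+o(1))n$, by Hoeffding's inequality. Also $\|A-\mathbb EA\|=o(n)$, because $\mathbb E\operatorname{tr}(A-\mathbb EA)^4=O(n^3)$. Thus $S$ is within $o(1)$ in operator norm of the block-constant matrix with entries $P(z,z')/(n\nu(z'))$.

The eigenvalues of that matrix converge to those of $P$, together with zeros, and its homophily converges to that of $P$. Let $n\to\infty$ and then $\theta\to\lambda/\lambda'$. ∎

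### Proof of Lemma 4

For $1\le j\le\ell$, put $u_j=\sqrt{\pi_j}\,(g(j)-g(*))$. Write $|u|^2=\sum_{j=1}^\ell u_j^2$ and $s=\sum_{j=1}^\ell\sqrt{\pi_j}\,u_j=-g(*)$. Expanding around the constant $g(*)$ gives
$$\|g\|^2=|u|^2-s^2,\qquad\langle g,Qg\rangle=2(1-\delta)\sum_{j=2}^\ell\tau_ju_{j-1}u_j-s^2.$$
Since $\sum_{j<\ell}\pi_j\le2\lambda\mu^2$, we have $s^2\le(1+\delta)\mu|u|^2$. Hence $|u|^2\le(1+O(\delta))\|g\|^2$. The norm bound now follows from $\tau_j\le\delta\mu$.

Next, $\langle\chi,g\rangle=qg(1)$ and $g(1)=u_1/\sqrt{\pi_1}-s$. The left side of the claimed inequality therefore equals
$$2(1-\delta)\sum_{j=1}^\ell\tau_ju_{j-1}u_j-s^2-2(1-\delta)\tau_1\sqrt{\pi_1}\,u_0s.$$
The last term is $O(\tau_1\mu)(u_0^2+|u|^2)$, and $\tau_1\mu\le\delta\lambda$. For the first term,
$$2\sum_{j=1}^\ell\tau_ju_{j-1}u_j\le\sum_{j=1}^\ell\big(\alpha_{j-1}u_{j-1}^2+\alpha_ju_j^2\big)=\lambda\sum_{j=0}^{\ell-1}u_j^2+\mu u_\ell^2.$$
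For the middle term, the inequality $(a+b)^2\ge(1-\delta)a^2-b^2/\delta$ gives
$$s^2\ge(1-\delta)\mu u_\ell^2-\frac{2\lambda\mu^2}\delta|u|^2.$$
The terms $(1-\delta)\mu u_\ell^2$ cancel, and $\mu^2/\delta\le\delta$. The claim follows. ∎

### Proof of Lemma 5

**Second eigenvalue.** Let $F$ satisfy $\mathbb E_\Pi F=0$ and $\mathbb E_\Pi F^2=1$. The quadratic form of $W_1$ vanishes on $F$, and $\sum_zD(z)F(z)^2\ge1$ by Eq. (8). By the Courant–Fischer theorem, it suffices to show
$$\mathcal E:=\sum_{z,z'}W_0(z,z')F(z)F(z')\le(1+O(\delta))\lambda.$$

Take the orthogonal Efron–Stein decomposition [13]
$$F(a,\cdot)=\sum_{T\subseteq[k]\setminus\{a\}}F_a^T,$$
in which $F_a^T$ depends only on the coordinates in $T$ and has mean zero in each. For $a\ne b$ and $T$ avoiding both, let $G_{ab}^T$ be the integral of $\chi(\xi_b)F_a^{T\cup\{b\}}$ over $\xi_b\sim\pi$. Since $f=1+\chi$,
$$\mathcal E=\mathbb E_{a\ne b}\sum_{T\not\ni a,b}\big\langle F_a^T+G_{ab}^T,\ Q^{\otimes T}(F_b^T+G_{ba}^T)\big\rangle,$$
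where $\mathbb E_{a\ne b}$ averages over ordered pairs of distinct classes.

Put $m_j=\frac1k\sum_a\sum_{|T|=j}\|F_a^T\|^2$, so that $\sum_jm_j=1$. By Eq. (7), with $T$ avoiding $a$ and $b$,
$$\mathbb E_{a\ne b}\sum_{|T|=j}\|F_a^T\|^2\le m_j,\qquad\mathbb E_{a\ne b}\sum_{|T|=j}\|G_{ab}^T\|^2\le(j+1)\tau_1^2m_{j+1}.$$
By Lemma 4, $Q^{\otimes T}$ has norm at most $\bar\mu^{|T|}$ on these components, where $\bar\mu=(1+O(\delta))\mu\le1/2$. Cauchy–Schwarz bounds three groups of terms:

- The $GG$ terms total at most $\tau_1^2\sum_j(j+1)\bar\mu^jm_{j+1}\le\tau_1^2\le\delta\lambda$.
- The mixed terms with $|T|\ge1$ total at most $2\tau_1\sum_{j\ge1}\bar\mu^j\sqrt{j+1}=O(\delta\lambda)$.
- The $FF$ terms with $|T|\ge2$ total at most $\bar\mu^2\sum_{j\ge2}m_j\le(1+O(\delta))\lambda\sum_{j\ge2}m_j$.

The $FF$ terms with $T=\emptyset$ have nonpositive sum, because $\sum_aF_a^\emptyset=0$.

There remain the mixed terms with $T=\emptyset$ and the $FF$ terms with $|T|=1$. Put $g_c=(k-1)^{-1/2}\sum_{a\ne c}F_a^{\{c\}}$, so that $\frac1k\sum_c\|g_c\|^2\le m_1$. The remaining terms sum to
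$$\frac1k\sum_c\left[\frac{2F_c^\emptyset\langle\chi,g_c\rangle}{\sqrt{k-1}}+\langle g_c,Qg_c\rangle\right]-\mathbb E_{a\ne c}\big\langle F_a^{\{c\}},QF_a^{\{c\}}\big\rangle.$$
By Lemma 4, this is at most $(1+O(\delta))\lambda(m_0+m_1)+\bar\mu/(k-1)$. The last term is $O(\delta\lambda)$ by Eq. (5). Adding all the groups proves the bound on $\mathcal E$.

**Homophily.** Let $\mathbb P_a$ be the law of the stationary walk $(Z_j)$ conditioned to start in class $a$. Regard each step as drawn either from $W_0$ or from $W_1$. By Eq. (8) and the symmetry between classes, any given step uses $W_1$ with $\mathbb P_a$-probability at most $\tau_1$.

Let $E_j$ be the event that, for every $1\le i\le j$, the block $Z_i$ lies outside class $a$ and has $a$-coordinate $i$. A first step drawn from $W_0$ gives this coordinate the law $\pi f$. Hence $\mathbb P_a(E_1)\ge(1-\tau_1)q$.

Because $D\ge\Pi$, the probability of entering class $a$ through $W_0$ from any block is at most
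$$\frac{\max f}{k-1}\le\frac1{k-1}+\frac{\tau_1^2}q=O(\delta).$$
Conditional on any other $W_0$ step from outside class $a$, the $a$-coordinate moves according to $Q$. Thus, for $1\le j<\ell$,
$$\mathbb P_a(E_{j+1})\ge(1-\delta)\big[(1-O(\delta))\mathbb P_a(E_j)-\tau_1\big].$$
Since $\tau_1\le\delta q$, we get $\mathbb P_a(E_\ell)\ge(1-O(\delta))q$.

Let $U$ be the set of blocks outside class $a$ whose $a$-coordinate is $\ell$. By Eq. (8), $\nu(U)\le\Pi(U)+\tau_1\le(1+\delta)\mu$. Symmetry, reversibility and Cauchy–Schwarz now give
$$h^{(2\ell)}=\frac1k\sum_z\frac{\mathbb P_a(Z_\ell=z)^2}{\nu(z)}\ge\frac{\mathbb P_a(Z_\ell\in U)^2}{k\,\nu(U)}\ge(1-O(\delta))\frac{q^2}{k\mu}.$$
By Eq. (7), this is $(1-O(\delta))\Gamma$. ∎

### Proof of Theorem 1

**Lower bound.** If $\delta\le\delta_0$, Lemmas 3 and 5 give $H_\ell\ge(1-O(\delta))\Gamma$, and $\delta\Gamma=\sqrt{\Gamma H_{\rm pp}}$. If $\delta>\delta_0$, then $\Gamma\le\delta_0^{-1}\sqrt{\Gamma H_{\rm pp}}$ and there is nothing to prove.

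**Upper bound: reduction.** Fix a graph with $x_2\le\lambda$. From here on, $\mu\in[\lambda,2]$ is a free parameter. Put
$$r=2\ell-1,\qquad t=\lambda(1+\lambda/\mu)^2\le4\lambda,\qquad\kappa_t=2(t/2)^r,$$
$$p(x)=\prod_{j=1}^{\ell-1}\Big(x-t\cos\frac{(2j-1)\pi}r\Big),\qquad L=\|p\|_1^2.$$
Then $L=1+O(\lambda)$ and $\kappa_t\mu=\kappa\mu+O(\lambda^{2\ell})$.

Let $T_r$ be the Chebyshev polynomial of the first kind. Comparing roots and leading coefficients gives
$$(x+t)p(x)^2=\kappa_t\big(1+T_r(x/t)\big),\tag{9}$$
which is at most $2\kappa_t$ for $|x|\le t$.

Write $y_i=-x_i$, and define
$$N:=\sum_{y_i>t}w_i\,y_i(y_i-t)\,p(x_i)^2.$$
For $y>t$, we have $y(y-t)p(-y)^2\ge y(y-t)^r\ge y^{2\ell}-rty^r$. By Eq. (4),
$$h^{(2\ell)}\le\frac1k+t^{2\ell}+N+rt\Big(\frac1k+\lambda^r\Big)=N+O(H_{\rm pp}).\tag{10}$$

We bound $N$ by applying Lemma 1 with two choices of $R$. Both satisfy $R(-x)\ge-x$ for $x\le\lambda$. By Eq. (9), the eigenvalues in $[-t,\lambda]$ therefore contribute at least $-2\kappa_t$ to the left side of that lemma.

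**First choice: $R(x)=x(1+x/\mu)^2$.** Here $R(x)\le t$ for all $x\le\lambda$, so only $x_1$ contributes to the right side. For $y>t$,
$$R(y)-t\ge(y-t)(1+y/\mu)^2\ge\frac{4y(y-t)}\mu.$$
Using $w_1p(1)^2\le L/k$, Lemma 1 gives
$$\frac{4N}\mu-2\kappa_t-\frac Lk\big[(1-1/\mu)^2+t\big]\le\frac Lk\big[(1+1/\mu)^2-t\big].$$
Together with Eq. (10), this yields
$$h^{(2\ell)}\le\frac12\Big(\kappa\mu+\frac1{k\mu}\Big)+O(H_{\rm pp}).$$
Take $\mu=(k\kappa)^{-1/2}$ if this lies in $[\lambda,1]$. Otherwise take the nearer endpoint, where both terms in parentheses are at most $H_{\rm pp}$. In either case,
$$h^{(2\ell)}\le\sqrt{\kappa/k}+O(H_{\rm pp}).\tag{11}$$

**Second choice: $R(x)=x+x^2/\mu$.** Take $\mu=\beta\sqrt\lambda$ with $1<\beta\le2$. By Lemma 2,
$$X:=\sum_{y_i>\mu}y_i(y_i-\mu)\le\frac1{\beta-1}.$$
Since $R\le t$ on $[-\mu,\lambda]$, we have $\sum_i(R(x_i)-t)_+\le1+(1+X)/\mu$. For $y>t$,
$$\mu\big(R(y)-t\big)=\mu(y-t)+y^2\ge2y(y-t)-y(y-\mu)_+.$$
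Using $w_ip(x_i)^2\le L/k$, Lemma 1 gives
$$\frac{2N}\mu-\frac{LX}{k\mu}-2\kappa_t-\frac Lk(1+t)\le\frac Lk\Big(1+\frac{1+X}\mu\Big).$$
Hence $N\le\kappa_t\mu+O((1+X)/k)$, and Eq. (10) yields
$$h^{(2\ell)}\le\beta\kappa\sqrt\lambda+O\Big(H_{\rm pp}+\frac1{(\beta-1)k}\Big).$$
Choosing $\beta-1=\min\{1,(k\kappa\sqrt\lambda)^{-1/2}\}$ gives
$$h^{(2\ell)}\le\kappa\sqrt\lambda+O\Big(H_{\rm pp}+\big(\kappa\sqrt\lambda/k\big)^{1/2}\Big).\tag{12}$$

Use Eq. (11) or Eq. (12) according to which term attains the minimum in $\Gamma$. This proves Eq. (1). The order of magnitude follows from Eq. (1) and $H_\ell\ge H_{\rm pp}$. ∎

### Proof of Corollary 1

In the two intermediate regimes $\Gamma/H_{\rm pp}\to\infty$, so Theorem 1 gives $H_\ell\sim\Gamma$. In the last regime, use $\lambda^{2\ell}\le H_\ell\le\lambda^{2\ell}+2/(\lambda k)$, where the upper bound is from Eq. (2).

In the first regime, split the negative eigenvalues at $-\beta\sqrt\lambda$. Eq. (4) and Lemma 2 give
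$$kh^{(2\ell)}\le1+k\lambda^{2\ell}+\beta\sqrt\lambda\,\big(1+k\lambda^{2\ell-1}\big)+\Big(\frac\beta{\beta-1}\Big)^2.$$
Letting $k\to\infty$ and then $\beta\to\infty$ shows that $\limsup kH_\ell\le2$. Conversely, a balanced complete bipartite graph with at most one class split between its sides has $x_2\le0$ and $h^{(2\ell)}\ge2/k-1/k^2$.

Finally, put $z=k\lambda^{2\ell}$. Then
$$\frac\Gamma{H_{\rm pp}}=\Theta\Big(k^{1/(4\ell)}\cdot\frac{z^{-1/(4\ell)}\min\{z,\sqrt z\}}{1+z}\Big).$$
The last factor is bounded for $z>0$ and equals $1/2$ at $z=1$. ∎

### Proof of Theorem 2

**(a)** Apply Lemma 1 with $R(x)=x$, $t=\lambda$ and $p(x)=x^j(x-\lambda)$:
$$-\sum_iw_ix_i^{2j}(x_i+\lambda)(x_i-\lambda)^2\le\frac{(1-\lambda)(1+\lambda)^2}k.$$
The sum $\sum_iw_ix_i^{2j}(x_i-\lambda)(x_i+\lambda)^2$ obeys the same bound, because only its first term can be positive. Adding the two inequalities and dividing by $2\lambda$ gives
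$$h^{(2j+2)}-\lambda^2h^{(2j)}\le(1-\lambda^2)\frac{1+\lambda}{\lambda k}.$$
Iterating from $h^{(0)}=1$ proves Eq. (2).

For even $k$, take one block per class, indexed by $\{0,1\}\times[k/2]$. Each step flips the first coordinate. It keeps the second with probability $\lambda$ and otherwise resamples it uniformly. The eigenvalue $1$ is simple, and the others lie in $\{-1,\pm\lambda\}$. The homophily is $\lambda^{2\ell}+\frac2k(1-\lambda^{2\ell})$. Apply Lemma 3.

**(b)** Part (a) gives the required upper bound on $H_\ell$ and settles $k=2$. For $k\ge3$, take as blocks the ordered pairs $(a,b)$ with $a\ne b$, and give $(a,b)$ class $a$.

Let $M$ swap the two coordinates. Let $K$ move from $(a,b)$ to a uniformly chosen block of the form $(b,c)$ or $(c,a)$, with $c\notin\{a,b\}$. These matrices are symmetric and commute. Put $P=(1-\varepsilon)M+\varepsilon K$, where $\varepsilon=2\gamma(k-2)/k$.

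On functions invariant under $M$, the matrix $K$ is the walk on the line graph of the complete graph on $k$ vertices. Its second eigenvalue is $(k-4)/(2k-4)$ [12], so that of $P$ is $1-\gamma$. On functions negated by $M$, the eigenvalues of $P$ are at most $-1+2\varepsilon$.

Now $P^{2\ell}=((1-\varepsilon)I+\varepsilon MK)^{2\ell}$, and $MK$ changes the class with probability $1/2$. Hence $h^{(2\ell)}=1-\ell\varepsilon+O(\varepsilon^2)$. Apply Lemma 3.

**(c)** Merge the classes in each cycle of the permutation into a cluster $C$. This cannot decrease $h^{(2\ell)}$. The merged partition has spectral weights $w_i'=\frac1n\sum_C\langle\mathbf 1_C,v_i\rangle^2$, which sum to one. By regularity,
$$w_1'=\sum_C\Big(\frac{|C|}n\Big)^2=\frac2k-\frac m{k^2}.$$
Convergence of the class connectivity matrices gives $\sum_iw_i'x_i\to1$, so negative eigenvalues carry total weight $o(1)$. Therefore
$$1-h^{(2\ell)}\ge\sum_iw_i'\big(1-x_i^{2\ell}\big)\ge\big(1-w_1'-o(1)\big)\big(1-(1-\gamma)^{2\ell}\big).\qquad∎$$

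### Proof of Proposition 1

The polynomial $(x-\lambda)(x+\mu)^2$ is nonpositive for $x\le\lambda$. By Eq. (3), every graph with $k$ equal classes and $x_2\le\lambda$ therefore satisfies
$$h^{(3)}+(2\mu-\lambda)h^{(2)}+\mu(\mu-2\lambda)h^{(1)}\le\lambda\mu^2+\frac{(1-\lambda)(1+\mu)^2}k.$$
The first and third terms on the left are nonnegative. Dropping them gives an upper bound on $h^{(2)}$.

For the given graph with singleton classes, the displayed inequality is an equality and $h^{(1)}=h^{(3)}=0$. The upper bound therefore equals that graph's value, $h^{(2)}=1/d$. ∎
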